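\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\1}{\mathbf{1}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Exp}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\nb}{\mathcal{N}}
\newcommand{\cnb}{\overline{\mathcal{N}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\act}{\operatorname{Act}}
\newcommand{\rec}{\operatorname{Rec}}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}[theorem]{Example}

\title{Broadcast gossip with collisions: the order of the asymptotical error on regular networks}
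\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Collision Broadcast Gossip Algorithm, an averaging scheme in which each node transmits with probability $p$ and messages that overlap at a receiver are lost. Frasca and Fagnani proved that its asymptotical error vanishes on large Abelian Cayley graphs with a fixed generating set, and Frasca and Hendrickx later gave upper bounds for general topologies. For i.i.d.\ initial values and a fixed mixing parameter, we determine the mean square error up to constant factors, on every strongly connected regular directed graph and for every $p$. Its order is $\kappa/N$, where $N$ is the number of nodes and $\kappa$ is an explicit mean number of nodes that decode the same message. The result extends to balanced graphs, with constants depending on their irregularity. We deduce necessary and sufficient conditions for the error to vanish on regular graphs and on Cayley graphs of arbitrary finite groups. On hypercubes of large degree $d$, we show that the best parameters achieving error $1/N$ are faster, by a factor of order at least $\log d$, than those which use the throughput-optimal $p$.
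\end{abstract}

\section{Introduction}
Broadcast gossip lets the nodes of a wireless network approximate the average of their data with almost no coordination. A node transmits its state, and each node that hears it moves its own state a fraction $q$ of the way towards the received value. The states reach a consensus, but their sum is not conserved, so the consensus value carries a random error. The method is useful on a large network only if this error is small.

Frasca and Fagnani~\cite{FF10} introduced a version that accounts for interference, the Collision Broadcast Gossip Algorithm (CBGA). They measured its bias by a quantity $\tr B$, the mean square error for i.i.d.\ initial values of unit variance. Their main theorem on the CBGA \cite[Theorem~5.4]{FF10} says that $\tr B\to0$ on the Cayley graphs of $\Z_{2n+1}^\nu$ generated by a fixed finite set, as $n\to\infty$. They also found that on complete graphs the bias does not vanish and does not depend on the broadcasting probability $p$. This leaves the question of which feature of the network and of $p$ determines the bias.

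Our first contribution answers this question for regular graphs. Pick a successful reception, and let $\kappa$ be the mean number of nodes that decode that same message (Definition~\ref{def:kappa}). On every strongly connected graph with $N$ nodes and all in- and out-degrees equal to $d$, and for all $p,q\in(0,1)$, we prove that
\begin{equation}\label{eq:intro}
\frac q4\,\frac{\kappa}{N}\;\le\;\tr B\;\le\;\frac{402\,q}{(1-q)^3}\,\frac{\kappa}{N}.
\end{equation}
No symmetry or bound on the degree is assumed. The two sides match up to a constant whenever $q$ is bounded away from one. Theorem~\ref{th:main} gives the corresponding estimate for balanced graphs.

Our second contribution is to work out the consequences of~\eqref{eq:intro}. The number $\kappa$ is close to $d$ when $p$ is small, but collisions can reduce it to a constant. For fixed $q$, on a ring where each node reaches $\lfloor N/5\rfloor$ nodes on either side, the bias is of order $1$ for $p=1/(d+1)$ and of order $1/N$ for fixed $p$, although convergence is then much slower. For fixed $p$ and $q$, a sequence of Cayley graphs is biased precisely when, infinitely often, the generating set has linear size and differs in boundedly many elements from a union of cosets of a subgroup of bounded index. Finally, on hypercubes of large degree, the fastest way to obtain $\tr B\le1/N$ is, up to constants, to take $p=(\log d)/d$ rather than the throughput-optimal value $1/(d+1)$.

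\subsection*{Related works}
The collision-free Broadcast Gossip Algorithm (BGA) and its mean square analysis appear in~\cite{FZ08,AYSS09}. The unbiasedness theorems of~\cite{FF10}, for both algorithms, come from a perturbation result on Markov chains and give no rate. For the BGA on symmetric graphs, a bound involving the spectral gap was then obtained in~\cite{FF11}.

The closest work is that of Frasca and Hendrickx. In~\cite{FH13} they gave a supermartingale criterion which bounds the error, for every initial condition, of schemes that preserve the average in expectation. It yields $O(d_{\max}/N)$ for the BGA on balanced graphs. In~\cite{FH13b} they extended the approach to packet losses and interference, again with upper bounds inversely proportional to $N$. The upper bound $O(1/N)$ at fixed degree, without Cayley symmetry, is thus due to them. What we add is the exact order as a function of the graph and of $p$. Their criterion cannot give this order, even with its best constant: see Remark~\ref{rem:FH}.

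Our preliminary Lemma~\ref{lem:apriori} combines the argument of~\cite{FH13} with the variance drop inequality of Madiman and Barron~\cite{MB07}, which goes back to Hoeffding. The main proof uses the stationarity equation for the second moments of the limit weights, as in~\cite{FZ08,FF10}. Berenbrink et al.~\cite{B23} solved the analogous equation on regular graphs for a model in which one node updates at a time, and obtained matching variance bounds. In the CBGA many nodes update together and in a dependent way. Controlling this dependence, in Lemma~\ref{lem:T}, is the main step here.

\subsection*{Paper structure}
Section~\ref{sec:alg} describes the algorithm and Section~\ref{sec:tools} collects the tools. The main theorem is proved in Section~\ref{sec:main} and applied to families of regular graphs in Section~\ref{sec:regular}. Section~\ref{sec:concl} discusses what remains open.

\subsection*{Notations and preliminaries}
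Graphs are directed, have no self-loops, and have a node set $\V$ of size $N\ge2$. Connected means strongly connected. We write $\nb_u$ for the set of in-neighbors of $u$, and
\[
\cnb_u=\nb_u\cup\{u\},\qquad d_u=|\nb_u|,\qquad
c_{uw}=|\nb_u\cap\nb_w|,\qquad k_{uw}=|\cnb_w\setminus\cnb_u|.
\]
Let $d=\max_ud_u$ and $\delta=\min_ud_u$. A graph is \emph{balanced} if each node $u$ has out-degree $d_u$, and \emph{regular} if it is balanced and $\delta=d$. The adjacency matrix is $A_{uv}=\Ind[v\in\nb_u]$, where $\Ind$ denotes an indicator, and the Laplacian is $L=\diag(d_u)-A$. The graph is \emph{symmetric} if $A$ is.

The canonical basis vectors are $e_u$, their sum is $\1$, a star denotes transposition, and $\Omega=I-N^{-1}\1\1^*$. Norms are Euclidean or spectral, and logarithms are natural. \emph{Inequalities between matrices are entrywise.}

\section{Broadcast gossip with collisions}\label{sec:alg}
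Each node $u$ of a connected graph $\G$ holds a real state $x_u(t)$, which evolves as follows.

\medskip\hrule\smallskip
\centerline{\textbf{Collision Broadcast Gossip Algorithm} -- Parameters: $p,q\in(0,1)$}
\smallskip\hrule
\begin{enumerate}
\item At time $t$, each node joins the set $\act$ with probability $p$, independently of the other nodes and of the past.
\item For $v\in\nb_u$, node $u$ receives from $v$, written $v\to u$, if $\act\cap\cnb_u=\{v\}$. In this case $u$ joins the set $\rec$, and $\sigma(u):=v$.
\item If $u\in\rec$, then $x_u(t+1)=(1-q)x_u(t)+qx_{\sigma(u)}(t)$. The other states do not change.
\end{enumerate}
\hrule\medskip

Thus $x(t+1)=P(t)x(t)$, with i.i.d.\ stochastic matrices
\[
P(t)=I-qL(t),\qquad L(t)=\sum_{u\in\rec}e_u(e_u-e_{\sigma(u)})^*.
\]
Throughout the paper $s=1-p$ and $r_u=ps^{d_u}$, so that $\Pr[v\to u]=r_uA_{uv}$.

By \cite[Proposition~5.1]{FF10}, on a connected graph the states reach consensus almost surely. That is, $P(t)\cdots P(0)\to\1\rho^*$ for a random probability vector $\rho$. The mean square distance between the limit $\rho^*x(0)$ and the initial average is $x(0)^*Bx(0)$, where
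\[
B=\Exp\big[(\rho-N^{-1}\1)(\rho-N^{-1}\1)^*\big].
\]
Its mean over i.i.d.\ initial values of unit variance is $\tr B$. As in~\cite{FF10}, the algorithm is called \emph{asymptotically unbiased} on a sequence of graphs with $N\to\infty$ if $\tr B\to0$. We allow $p$ to vary along the sequence.

\begin{definition}\label{def:kappa}
Let $n_v$ be the number of nodes that receive from $v$ in one step. The \emph{mean audience} and the \emph{irregularity} are, respectively,
\[
\kappa=\frac{\sum_v\Exp[n_v^2]}{\sum_v\Exp[n_v]},\qquad
\eta=\frac d\delta\,s^{-(d-\delta)}.
\]
\end{definition}
On balanced graphs $1\le\kappa\le d$, and on regular graphs $\eta=1$.

\section{Mathematical tools}\label{sec:tools}
In this section and the next, $\G$ is connected and balanced.

\subsection{Mean square analysis}
Let $\pi=\Exp[\rho]$ and let $\Sigma$ be the covariance matrix of $\rho$. Then
\begin{equation}\label{eq:split}
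\tr B=\|\pi-N^{-1}\1\|^2+\tr\Sigma.
\end{equation}
We have $\rho^*=\tilde\rho^*P(0)$, where $\tilde\rho$ is the limit vector of the sequence $P(1),P(2),\dots$. The vector $\tilde\rho$ is distributed as $\rho$ and is independent of $P(0)$. Hence $\pi$ is the invariant probability vector of the irreducible matrix $\Exp[P(0)]=I-q\diag(r_u)L$. Since $\1^*L=0$,
\begin{equation}\label{eq:pi}
\pi_u=\frac{s^{-d_u}}{\sum_ws^{-d_w}},\qquad \frac1{\eta N}\le\pi_u\le\frac\eta N.
\end{equation}

For a deterministic matrix $W$, put
\[
\av W=\Exp[\rho^*W\rho]=\pi^*W\pi+\tr(W\Sigma).
\]
Then $\av{W^*}=\av W$. Since $\rho\ge0$, the inequality $W\le W'$ implies $\av W\le\av{W'}$. The relation $\rho^*=\tilde\rho^*P(0)$ gives $\av W=\av{\Exp[P(0)WP(0)^*]}$, which for symmetric $W$ expands to
\begin{equation}\label{eq:stat}
2\av{\Exp[L(0)]\,W}=q\,\av{\Exp[L(0)WL(0)^*]}.
\end{equation}
The entries on the right are computed from
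\begin{equation}\label{eq:entries}
(L(0)WL(0)^*)_{uw}=\Ind[u,w\in\rec]\big(W_{uw}-W_{u\sigma(w)}-W_{\sigma(u)w}+W_{\sigma(u)\sigma(w)}\big).
\end{equation}

\subsection{Reception probabilities}
Let $\mu=dps^\delta$ and $a_u=r_u/\mu$. The definition of $\eta$ gives
\begin{equation}\label{eq:a}
\frac1{\eta d}\le a_u\le\frac1d,\qquad \frac1\eta\le a_ud_u\le1,\qquad d\le\eta d_u.
\end{equation}
Define $D=\diag(a_ud_u)$ and $H=\diag(a_u)A$. Then $\Exp[L(0)]=\mu(D-H)$ and $\pi^*(D-H)=0$. The entries of $H$ are at most $1/d$, and its row and column sums are at most one. Therefore
\begin{equation}\label{eq:H}
\|H\|\le1,\qquad H^*\1\le\1,\qquad H^*H\le d^{-1}\1\1^*.
\end{equation}

Two nodes $u,w$ receive from the same node $v$ exactly when $v\in\nb_u\cap\nb_w$ is the only active node among the $d_u+1+k_{uw}$ nodes of $\cnb_u\cup\cnb_w$. We set
\begin{equation}\label{eq:K}
K_{uw}=\frac1\mu\sum_v\Pr[v\to u,\ v\to w]=a_u\,c_{uw}\,s^{k_{uw}}.
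\end{equation}
The matrix $K$ is a sum of Gram matrices, so it is symmetric and positive semidefinite. Its entries lie in $[0,1]$ and its diagonal part is $D$. Moreover, $\mu\1^*K\1=\sum_v\Exp[n_v^2]$ and $\mu\tr D=\sum_v\Exp[n_v]$. Thus $\1^*K\1=\kappa\tr D$, and
\begin{equation}\label{eq:Ksum}
N\kappa/\eta\le\1^*K\1\le N\kappa.
\end{equation}

\subsection{A martingale estimate}
We first bound the largest eigenvalue of $\Sigma$, by adapting the argument of~\cite{FH13}.

\begin{lemma}\label{lem:apriori}
The covariance matrix satisfies $\displaystyle\|\Sigma\|\le\frac{2q\eta^2}{1-q}\,\frac d{N^2}$.
\end{lemma}
\begin{proof}
Write $\|x\|_\pi^2=\sum_u\pi_ux_u^2$. Fix $x$ and let $f=L(0)x$. Apply the identity
\[
((1-q)y+qz)^2=(1-q)y^2+qz^2-q(1-q)(y-z)^2
\]
at each receiver. Since $\pi^*\Exp[P(0)]=\pi^*$, we get
\begin{equation}\label{eq:energy}
\Exp\|P(0)x\|_\pi^2=\|x\|_\pi^2-q(1-q)\Exp\|f\|_\pi^2.
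\end{equation}

The variables $\chi_J=\prod_{j\in J}\big((\Ind[j\in\act]-p)/\sqrt{ps}\big)$, for $J\subseteq\V$, form an orthonormal basis of the functions of $\act$. As $f_u$ depends only on $\act\cap\cnb_u$, we can write $f_u=\sum_{J\subseteq\cnb_u}\hat f_u(J)\chi_J$. A nonempty $J$ is contained in $\cnb_u$ for at most $d+1$ nodes $u$, whose total $\pi$-weight is at most $2d\eta/N$. Using $\Exp[\pi^*f]=0$ and the Cauchy--Schwarz inequality, as in~\cite{MB07},
\begin{equation}\label{eq:drop}
\Exp[(\pi^*f)^2]=\sum_{J\ne\emptyset}\Big(\sum_{u:\,J\subseteq\cnb_u}\pi_u\hat f_u(J)\Big)^2\le\frac{2d\eta}N\,\Exp\|f\|_\pi^2.
\end{equation}

Now start the algorithm from $x$. The process $\pi^*x(t)$ is a bounded martingale, with increments $-q\pi^*L(t)x(t)$ and limit $\rho^*x$. Summing the variances of the increments, and using \eqref{eq:energy} and~\eqref{eq:drop} conditionally on $x(t)$, we obtain
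\[
x^*\Sigma x\le\frac q{1-q}\frac{2d\eta}N\sum_{t\ge0}\big(\Exp\|x(t)\|_\pi^2-\Exp\|x(t+1)\|_\pi^2\big)\le\frac q{1-q}\frac{2d\eta}N\|x\|_\pi^2.
\]
Finally, $\|x\|_\pi^2\le\eta\|x\|^2/N$.
\end{proof}

\section{Bias on balanced graphs}\label{sec:main}
For fixed $q$ and $\eta$, Lemma~\ref{lem:apriori} only gives $\tr\Sigma=O(d/N)$. It does give the right order for the smoothed quantity $\av F$, where
\[
F=HKH^*,
\]
because smoothing makes the trace small: $\tr F\le N\kappa/d$. Our plan is to use stationarity to show that $\av K$ is at most a constant times $\av F$.

The difficulty comes from pairs of nodes that receive at the same time from different senders. To describe them, let $K^\circ=K-D$ and
\[
T_{uw}=\frac1\mu\sum_{v\ne v'}\Pr[v\to u,\ v'\to w]\,K_{vv'}.
\]

\begin{lemma}[Balance relations]\label{lem:balance}
It holds that
\begin{align}
2\tr\big((D-H)\Sigma\big)&=q\av{D+K},\label{eq:bal1}\\
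(1-q)\av K&\le\eta\big(2\av{HK}+\av T\big).\label{eq:bal2}
\end{align}
\end{lemma}
\begin{proof}
Take $W=I$ in~\eqref{eq:entries}. A sender is never a receiver, so the two negative terms vanish and $\Exp[L(0)L(0)^*]=\mu(D+K)$. By~\eqref{eq:stat}, $2\av{D-H}=q\av{D+K}$. This is~\eqref{eq:bal1}, because $\pi^*(D-H)=0$. Substituting $K=D+K^\circ$ in the same identity gives
\begin{equation}\label{eq:diag}
(1-q)\av K=\av H+(1-q/2)\av{K^\circ}\le\eta\big(\av{HD}+\av{DK^\circ}\big).
\end{equation}

Next take $W=K^\circ$ in~\eqref{eq:entries} and drop the two nonpositive terms. Since $\Pr[u,w\in\rec]\le\Pr[u\in\rec]=\mu D_{uu}$, we get
\[
\Exp[L(0)K^\circ L(0)^*]\le\mu(DK^\circ+T).
\]
By~\eqref{eq:stat}, $(2-q)\av{DK^\circ}\le2\av{HK^\circ}+q\av T$, and so $\av{DK^\circ}\le2\av{HK^\circ}+\av T$. Insert this in~\eqref{eq:diag} and use $HD+2HK^\circ\le2HK$.
\end{proof}

If two neighborhoods are very different, the corresponding nodes seldom receive together. If they are similar, few pairs of distinct senders are available. The next lemma makes this precise, uniformly in $p$.

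\begin{lemma}[Receptions from distinct senders]\label{lem:T}
For all $u,w\in\V$,
\[
T_{uw}\le H_{uw}+H_{wu}+3\eta^3F_{uw}+3\eta^2\sqrt{K_{uw}F_{uw}}.
\]
\end{lemma}
\begin{proof}
Both sides are symmetric in $u,w$, so assume $d_u\le d_w$. Put $k=k_{uw}$, $V_1=\nb_u\setminus\cnb_w$ and $V_2=\nb_w\setminus\cnb_u$. Then $|V_2|\le k$ and $|V_1|\le k_{wu}=k-(d_w-d_u)\le k$.

For $v\ne v'$, the events $v\to u$ and $v'\to w$ are compatible only if $v\in V_1$ and $v'\in V_2$. In that case they say that $v,v'$ are the only active nodes of $\cnb_u\cup\cnb_w$, which has probability $r_ups^{k-1}$. We may assume that $V_1$ and $V_2$ are nonempty, since otherwise $T_{uw}=0$. Thus $u\ne w$, $k\ge1$, and
\[
T_{uw}=a_u\,ps^{k-1}Z,\qquad Z=\sum_{v\in V_1}\sum_{v'\in V_2}K_{vv'}.
\]
From $K_{vv'}\le1$, from $F_{uw}=a_ua_w(AKA^*)_{uw}$ and from~\eqref{eq:a}, we have
\begin{equation}\label{eq:Z}
Z\le k^2,\qquad Z\le\eta^2d^2F_{uw}.
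\end{equation}

\emph{Case $k=1$.} The only element of $\cnb_w\setminus\cnb_u$ belongs to $V_2$, so it is not $w$. Hence $w\in\nb_u$, and $T_{uw}\le a_u=H_{uw}$.

\emph{Case $k\ge d_w/3$.} Here $d\le3\eta k$. Also $kps^{k-1}\le1$, this being a binomial probability. The second bound in~\eqref{eq:Z} gives
\[
T_{uw}\le\eta^2d\,ps^{k-1}F_{uw}\le3\eta^3F_{uw}.
\]

\emph{Case $2\le k<d_w/3$.} Here $c_{uw}\ge d_w-k-1\ge d_w/2\ge d/(2\eta)$, so~\eqref{eq:K} yields $a_uds^k\le2\eta K_{uw}$. By the inequality of arithmetic and geometric means,
\[
(k-1)s^{(k-2)/2}\le\sum_{j=0}^{k-2}s^j\le\frac1p,
\]
and hence $kps^{k-1}\le2s^{k/2}$. The geometric mean of the bounds~\eqref{eq:Z} is $Z\le k\eta d\sqrt{F_{uw}}$. Since $a_ud\le1$, we conclude that
\[
T_{uw}\le2\eta\,a_ud\,s^{k/2}\sqrt{F_{uw}}\le2\eta\sqrt{a_uds^kF_{uw}}\le3\eta^2\sqrt{K_{uw}F_{uw}}.\qedhere
\]
\end{proof}

We can now prove the main result.

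\begin{theorem}[Order of the bias]\label{th:main}
Consider the CBGA on a connected balanced graph, with any $p,q\in(0,1)$, and let $\pi$ be given by~\eqref{eq:pi}. Then
\[
\frac q{4\eta^3}\,\frac\kappa N\;\le\;\tr B-\|\pi-N^{-1}\1\|^2\;\le\;\frac{402\,\eta^{11}q}{(1-q)^3}\,\frac\kappa N.
\]
In particular, \eqref{eq:intro} holds on every connected regular graph.
\end{theorem}
\begin{proof}
By~\eqref{eq:split}, the middle term is $\tr\Sigma$. We have $\|D-H\|\le2$, and $D$, $K$, $\Sigma$ are positive semidefinite. Thus \eqref{eq:bal1}, \eqref{eq:pi} and~\eqref{eq:Ksum} give the lower bound:
\[
4\tr\Sigma\ge q\av{D+K}\ge q\,\pi^*K\pi\ge\frac{q\kappa}{\eta^3N}.
\]

For the upper bound, let $X=\av K$ and $Y=\av F$. The matrix $F$ is positive semidefinite. By \eqref{eq:H} and~\eqref{eq:Ksum}, $\1^*F\1\le N\kappa$ and $\tr F=\tr(KH^*H)\le N\kappa/d$. Lemma~\ref{lem:apriori} therefore gives
\begin{equation}\label{eq:Y}
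Y\le\frac{\eta^2}{N^2}\1^*F\1+\|\Sigma\|\tr F\le\frac{\eta^2\kappa}N\Big(1+\frac{2q}{1-q}\Big)\le\frac{2\eta^2\kappa}{(1-q)N}.
\end{equation}

We next compare $X$ with $Y$. The Cauchy--Schwarz inequality for the form $K$ gives
\[
\av{HK}=\Exp[(H^*\rho)^*K\rho]\le\sqrt{XY}.
\]
As $H\le\eta HK$, also $\av H\le\eta\sqrt{XY}$. The Cauchy--Schwarz inequality with the nonnegative weights $\Exp[\rho_u\rho_w]$ gives
\[
\sum_{u,w}\Exp[\rho_u\rho_w]\sqrt{K_{uw}F_{uw}}\le\sqrt{XY}.
\]
Combining these bounds with~\eqref{eq:bal2} and Lemma~\ref{lem:T},
\[
(1-q)X\le\eta\big((2+2\eta+3\eta^2)\sqrt{XY}+3\eta^3Y\big).
\]
If $X\ge Y$, the right side is at most $10\eta^4\sqrt{XY}$, so $X\le100\eta^8Y/(1-q)^2$. The last inequality is trivial if $X<Y$. By~\eqref{eq:Y},
\begin{equation}\label{eq:X}
X\le\frac{200\,\eta^{10}\kappa}{(1-q)^3N}.
\end{equation}

Finally, \eqref{eq:bal1} and $D\le K$ imply $\eta^{-1}\tr\Sigma\le qX+\tr(H\Sigma)$. Using $\tr(H^*H)\le N/d$ and Lemma~\ref{lem:apriori} once more,
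\[
\tr(H\Sigma)\le\sqrt{\tr\Sigma\;\tr(H^*H\Sigma)}\le\frac{\tr\Sigma}{2\eta}+\frac{\eta N\|\Sigma\|}{2d}\le\frac{\tr\Sigma}{2\eta}+\frac{q\eta^3}{(1-q)N}.
\]
Hence $\tr\Sigma\le2\eta qX+2q\eta^4/((1-q)N)$. The upper bound follows from~\eqref{eq:X} and $\kappa\ge1$.
\end{proof}

Since $\|\pi-N^{-1}\1\|^2\le\|\pi\|^2\le\eta/N$, we obtain the following criterion.

\begin{corollary}[Unbiasedness criterion]\label{cor:crit}
Fix $q$, and take a sequence of connected balanced graphs and broadcasting probabilities along which $\eta$ is bounded. Then $\tr B=\Theta(\kappa/N)$. In particular, the CBGA is asymptotically unbiased if and only if $\kappa=o(N)$.
\end{corollary}

On the graphs of \cite[Theorem~5.4]{FF10} we have $\eta=1$ and $1\le\kappa\le d$ with $d$ bounded. Hence $\tr B=\Theta(1/N)$ uniformly in $p$, which is the order observed numerically in~\cite{FF10} for the ring.

\begin{remark}[Role of irregularity]
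Some dependence on $\eta$ is necessary in Theorem~\ref{th:main}. On the symmetric star with fixed $p$ we have $\kappa=\Theta(N)$. However, the weight of the center in~\eqref{eq:pi} tends to one, so $\tr\Sigma\le1-\|\pi\|^2\to0$.
\end{remark}

\section{Bias on regular graphs}\label{sec:regular}
On a regular graph, \eqref{eq:K} gives
\begin{equation}\label{eq:kappa}
\kappa=\frac1{Nd}\sum_{u,w}c_{uw}\,(1-p)^{k_{uw}}.
\end{equation}
This is nonincreasing in $p$ and tends to $d$ as $p\to0$. So, for fixed $q$, raising $p$ never increases the bias by more than a constant factor. On the complete graph every $k_{uw}$ is zero and $\kappa=N-1$, in agreement with the exact value $\tr B=\frac q{2-q}\frac{N-1}N$ from~\cite{FF10}.

In a regular graph $k_{uw}=\frac12|\cnb_u\triangle\cnb_w|$, so $k$ is symmetric and satisfies the triangle inequality. This lets us identify the only obstruction to unbiasedness: a positive fraction of the nodes with nearly the same large neighborhood.

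\begin{theorem}[Unbiasedness on regular graphs]\label{th:regular}
Fix $q$, and take a sequence of connected regular graphs with any $p=p(N)\in(0,1)$. The CBGA fails to be asymptotically unbiased if and only if there is $\varepsilon\in(0,1)$ such that, for infinitely many $N$, we have $d\ge\varepsilon N$ and some $U\subseteq\V$ satisfies
\[
|U|\ge\varepsilon N,\qquad(1-p)^{k_{uw}}\ge\varepsilon\quad\text{for all }u,w\in U.
\]
\end{theorem}
\begin{proof}
By Corollary~\ref{cor:crit}, unbiasedness fails if and only if $\limsup\kappa/N>0$. For a set $U$ as in the statement,
\[
\sum_{u,w\in U}c_{uw}=\sum_v|\{u\in U:v\in\nb_u\}|^2\ge\frac{(d|U|)^2}N,
\]
so~\eqref{eq:kappa} gives $\kappa\ge\varepsilon^4N$.

Conversely, suppose that $\kappa\ge2\theta N$ with $\theta>0$. Then $d\ge2\theta N$. Since $c_{uw}\le d$, some $u$ satisfies $\sum_ws^{k_{uw}}\ge2\theta N$. The set $U=\{w:s^{k_{uw}}\ge\theta\}$ then has at least $\theta N$ elements. By the triangle inequality, $s^{k_{ww'}}\ge\theta^2$ for $w,w'\in U$. Take $\varepsilon=\theta^2$.
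\end{proof}

\subsection{Cayley graphs}
Let $G$ be a group of order $N$, not necessarily Abelian, and let $S\subseteq G\setminus\{\mathrm{id}\}$ generate it. The Cayley graph has node set $G$ and in-neighborhoods $\nb_g=gS$. It is connected and regular, with $d=|S|$. Put $\overline S=S\cup\{\mathrm{id}\}$.

\begin{theorem}[Unbiasedness on Cayley graphs]\label{th:cayley}
Fix $q$, and take a sequence of such Cayley graphs with any $p=p(N)\in(0,1)$. The CBGA fails to be asymptotically unbiased if and only if there is $\varepsilon\in(0,1)$ such that, for infinitely many $N$, there are a subgroup $G_0$ of $G$ and a (possibly empty) union $S'$ of cosets $G_0h$ with
\[
|S|\ge\varepsilon N,\qquad|G_0|\ge\varepsilon N,\qquad(1-p)^{|\overline S\triangle S'|}\ge\varepsilon.
\]
\end{theorem}
\begin{proof}
Let $k(g)=|g\overline S\setminus\overline S|=\frac12|g\overline S\triangle\overline S|$. Then $k_{uw}=k(u^{-1}w)$ and $k(gh)\le k(g)+k(h)$. If $G_0$ and $S'$ are as stated, each $g\in G_0$ satisfies $gS'=S'$, and thus $k(g)\le|\overline S\triangle S'|$. Theorem~\ref{th:regular} applies with $U=G_0$.

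Conversely, let $U$ and $\varepsilon$ be given by Theorem~\ref{th:regular}. The set $U_0=U^{-1}U$ is closed under inverses and has at least $\varepsilon N$ elements, and $s^{k(g)}\ge\varepsilon$ on it. Let $G_0$ be the subgroup it generates. We use the standard packing bound on the diameter. If $g_1\cdots g_m$ is a shortest expression of an element of $G_0$ as a product of elements of $U_0$, then the sets $g_1\cdots g_{3j}U_0$, for $0\le j\le m/3$, are disjoint. Indeed, an intersection would let us replace at least three factors by two. Hence $m\le3/\varepsilon$, and $s^{k(g)}\ge\varepsilon^{3/\varepsilon}$ for all $g\in G_0$.

Let $\phi(h)=|\overline S\cap G_0h|/|G_0|$ and $S'=\{h:\phi(h)\ge1/2\}$. Counting within each coset,
\[
\frac1{|G_0|}\sum_{g\in G_0}k(g)=\sum_{h\notin\overline S}\phi(h)=\sum_{h\in G}\phi(h)(1-\phi(h))\ge\frac12\sum_{h\in G}\min\{\phi(h),1-\phi(h)\}.
\]
The last sum equals $|\overline S\triangle S'|$. Therefore $s^{|\overline S\triangle S'|}\ge\varepsilon^{6/\varepsilon}$, and the stated conditions hold with $\varepsilon^{6/\varepsilon}$ in place of $\varepsilon$.
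\end{proof}

For groups of prime order, only almost complete graphs are biased.

\begin{corollary}[Circulant graphs of prime order]
Fix $p$ and $q$. On a sequence of connected Cayley graphs of $\Z_N$ with $N$ prime, the CBGA is asymptotically unbiased if and only if $N-d\to\infty$.
\end{corollary}
\begin{proof}
For large $N$, the conditions of Theorem~\ref{th:cayley} force $G_0=G$, so $S'$ is empty or equal to $G$. As $|\overline S\triangle S'|$ is bounded and $|S|\ge\varepsilon N$, we must have $S'=G$, and $N-d$ is bounded along a subsequence. Conversely, if $N-d$ is bounded along a subsequence, take $G_0=S'=G$.
\end{proof}

\begin{example}[Rings and grids of arbitrary range]
Let $G=\Z_n^\nu$ and $\overline S=\{-m,\dots,m\}^\nu$, where $m\ge1$ and $n\ge4m+1$. Then
\[
\tr B=\Theta\Big(\frac1N\Big(1+\frac d{(1+pd)^\nu}\Big)\Big),
\]
with constants depending only on $q$ and $\nu$.

To see this, put $\ell=2m+1$, so that $d=\ell^\nu-1$. Only differences $z=w-u$ with $|z|_\infty<\ell$ contribute to~\eqref{eq:kappa}. For these, $k(z)=\ell^\nu-\prod_i(\ell-|z_i|)$ lies between $\ell^{\nu-1}|z|_\infty$ and $\nu\ell^{\nu-1}|z|_\infty$. Let $y=\min\{\ell,1/(p\ell^{\nu-1})\}$, so that $y^\nu=\Theta(d/(1+pd)^\nu)$. Then
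\[
\kappa\le\min\Big\{d,\sum_{z\in\Z^\nu}e^{-p\ell^{\nu-1}|z|_\infty}\Big\}=O(1+y^\nu).
\]
If $y<4$, the matching lower bound is $\kappa\ge1$. If $y\ge4$, then $p\le1/4$ and $\ell\ge5$. Each of the $\Theta(y^\nu)$ points with $|z|_\infty\le y/4$ then has $s^{k(z)}\ge e^{-\nu}$ and $c_{0z}\ge(3\ell/4)^\nu-2=\Theta(d)$. Thus $\kappa=\Theta(1+y^\nu)$, and~\eqref{eq:intro} gives the claim.
\end{example}

\subsection{Hypercubes and graphs with small overlaps}
The bias can be reduced by lowering $q$ or by raising $p$, and either choice can slow the algorithm down. To compare them, let $\G$ be connected, symmetric and regular, and let $\lambda_1$ be the smallest positive eigenvalue of $L$. The rate of convergence is
\[
R=\sup_{x(0)}\limsup_{t\to\infty}\big(\Exp\|\Omega x(t)\|^2\big)^{1/t}.
\]
With $r=ps^d$, it satisfies
\begin{equation}\label{eq:rate}
2q(1-q)r\lambda_1\le1-R\le2qr\lambda_1.
\end{equation}
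The right inequality is from~\cite{FF10}, and follows from Jensen's inequality and $\Exp[x(t)]=(I-qrL)^tx(0)$. For the left one, apply~\eqref{eq:energy} to $z=\Omega x$:
\[
\Exp\|\Omega P(0)x\|^2\le\Exp\|P(0)z\|^2=\|z\|^2-2q(1-q)r\,z^*Lz\le\big(1-2q(1-q)r\lambda_1\big)\|z\|^2.
\]

The throughput $r$ is largest at $p=1/(d+1)$. For rings and complete graphs, \cite{FF10} recommends taking this value and then tuning $q$. We show that on other graphs this rule can lose an unbounded factor. Call $(p,q)$ \emph{admissible} if $\tr B\le1/N$. This benchmark, suggested in~\cite{FF11}, asks that the bias not exceed the variance of the sample mean.

\begin{proposition}[Optimal design]\label{prop:design}
There are absolute constants $q_0\in(0,1)$ and $d_0$ with the following property. Let $\G$ be connected, symmetric and regular, with $d\ge d_0$ and $|\cnb_u\cap\cnb_w|\le d/\log d$ for all $u\ne w$. Then:
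\begin{enumerate}
\item[(i)] the pair $((\log d)/d,\,q_0)$ is admissible, and for it
\[
1-R\ge q_0(1-q_0)\lambda_1(\log d)/d^2;
\]
\item[(ii)] every admissible pair has $1-R\le8\lambda_1(\log d)/d^2$;
\item[(iii)] every admissible pair with $p=1/(d+1)$ has $1-R\le8\lambda_1/d^2$.
\end{enumerate}
\end{proposition}
\begin{proof}
For each $u$ we have $\sum_{w\ne u}c_{uw}=d(d-1)$. If $u\ne w$ and $c_{uw}>0$, then $d-d/\log d\le k_{uw}\le d$. By~\eqref{eq:kappa},
\[
ds^d\le\kappa\le1+ds^{d-d/\log d}.
\]
For $p=(\log d)/d$ this gives $\kappa\le1+e$. Choose $q_0$ so that $402(1+e)q_0\le(1-q_0)^3$. The pair is then admissible by~\eqref{eq:intro}. Since $s^d\ge1/(2d)$ for large $d$, (i) follows from~\eqref{eq:rate}.

For an admissible pair, the lower bound in~\eqref{eq:intro} gives $qds^d\le q\kappa\le4$. Hence $1-R\le8p\lambda_1/d$. This proves (iii), and also (ii) when $p\le(\log d)/d$. For larger $p$, we have $r\le pe^{-pd}\le(\log d)/d^2$, and (ii) follows from~\eqref{eq:rate}.
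\end{proof}

The overlap condition holds for hypercubes, where $|\cnb_u\cap\cnb_w|\le2$. The gain of (i) over (iii) is asymptotic in $d$, and we have not optimized the constants.

\begin{remark}[Comparison with the supermartingale criterion]\label{rem:FH}
On a regular graph, \cite[Theorem~1]{FH13} gives $\tr B\le\frac\gamma{N+\gamma}(1-\frac1N)$ for any $\gamma>0$ such that
\[
q\,\Exp[(\1^*L(0)x)^2]\le\gamma(1-q)\,\Exp\|L(0)x\|^2\qquad\text{for all }x.
\]
On the hypercube, take $x_u=\pm1$ according to the parity of $u$. Then $(L(0)x)_u=2x_u\Ind[u\in\rec]$ and $\Exp\|L(0)x\|^2=4Nrd$. The covariance of $\Ind[u\in\rec]$ and $\Ind[j\in\act]$ is $r(1-pd)$ for $j\in\nb_u$, is $-rpd$ for $j=u$, and is zero otherwise. So the covariance of $\1^*L(0)x$ and $\Ind[j\in\act]$ is $2x_jrd\,(p(d-1)-1)$. Bessel's inequality for the variables $\chi_{\{j\}}$ shows that every valid $\gamma$ satisfies
\[
\gamma\ge\frac q{1-q}\,ds^{d-1}\big(p(d-1)-1\big)^2.
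\]
For fixed $q$ and $p=(\log d)/d$, the criterion therefore gives no better than order $(\log d)^2/N$, whereas the true order is $1/N$.
\end{remark}

\section{Conclusion}\label{sec:concl}
For a fixed mixing parameter, the bias of the CBGA on a connected regular graph is of the order of the mean audience of a message divided by the number of nodes. Unless $p$ is small, this can be much less than $d/N$. The result identifies the regular graphs and the Cayley graphs on which the bias vanishes, and shows that collisions can improve the trade-off between speed and accuracy.

Three questions remain open. Our bounds do not match as $q\to1$, and we do not expect the exponent of $1-q$ in~\eqref{eq:intro} to be optimal. We have no matching bounds when $\eta$ is unbounded. Finally, our two-sided estimates concern i.i.d.\ initial values, and the order of the error for the worst initial condition may be different.

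\end{document}
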